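\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}
\newcommand{\SP}{\mathrm{SP}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\dH}{d_{\mathcal H}}
\DeclareMathOperator{\inte}{int}

\begin{document}

\title{Finding Convex Ropes Exactly in Logarithmically Many Shooting Iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A convex rope is a shortest path that goes around a simple polygon in a prescribed direction without entering it. Trang, Le and An compute it by the method of multiple shooting and prove convergence, without a rate, from one particular initial path. We strengthen their theorem in two ways, both valid for shortest paths in every simple polygon. First, their update converges linearly from every initial path. Accuracy $\epsilon$ is reached in $\lceil (Nl_0/h)\ln(l_0/\epsilon)\rceil$ iterations, where $N$ is the number of cutting segments, $l_0$ is the initial length and $h$ is the least distance between a shooting point and a temporary point. This is sharp up to a constant factor. Second, we give a new update that reaches the exact shortest path in at most $4\lceil\log_2 m\rceil$ iterations, and the exact convex rope in at most $2\lceil\log_2m\rceil$, where $m$ is the size of the largest subpolygon. These bounds depend neither on $N$ nor on the coordinates. Each subpolygon reports $O(1)$ vertices per iteration, and no deterministic method with this property does asymptotically better.

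\medskip
\noindent{\bf MSC2020:} 52B55; 65D18; 68U05; 68Q25.
\end{abstract}

\section{Introduction}

Convex ropes were introduced by Peshkin and Sanderson~\cite{PS} to describe the grasps of a polygonal object that a robot hand can reach. After the exterior of the object is slit along a ray, a convex rope becomes a shortest path in a polygon. With access to the whole polygon, such a path is found in linear time by a triangulation and the funnel algorithm~\cite{Ch,LP}. Iterative methods work instead on small pieces of the polygon. Examples are the rubberband algorithm of Li and Klette~\cite{LK} from 2006 and the method of multiple shooting (MMS) of An, Hai and Hoai~\cite{AHH} from 2013. MMS cuts the polygon by $N$ segments, places a shooting point on each of them, and moves these points by computations in adjacent subpolygons.

In 2022, Trang, Le and An~\cite{TLA} proved that MMS converges for the convex rope problem, both in Hausdorff distance and in length. Their proof uses the fact that the shooting points move monotonically. It therefore needs a start on the boundary of the object and a path that is obstructed on one side only. It gives no bound on the number $k$ of iterations in their running time $O(kn)$. Three questions remain.
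\begin{itemize}
\item Does the method converge in every simple polygon and from every initial path?
\item How large is $k$ for a given accuracy?
\item Can a local update reach the shortest path exactly, in a number of iterations that is independent of $N$ and of the coordinates?
\end{itemize}

We answer all three. Theorem~\ref{thm:rate} proves global linear convergence of the update of~\cite{TLA} and determines its worst-case number of iterations up to a constant factor. That number is unbounded even for a pentagon with two cutting segments, so the third question requires another update. Our main result, Theorem~\ref{thm:exact}, provides one. If every subpolygon has at most $m$ vertices and reports $O(s)$ of them per iteration, then the exact shortest path is obtained after at most $4\lceil\log_{s+1}m\rceil$ updates. For convex ropes half as many suffice. Theorem~\ref{thm:lower} shows that this order is optimal.

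The closest rate known to us is due to Hayashi~\cite{Ha}. He showed that a midpoint iteration on $N$ breakpoints in a CAT(0) space needs $O(N^2\log(Nl_0/\epsilon))$ sweeps. His analysis compares freely moving midpoints with a fixed subdivision of the geodesic. It does not cover points confined to cutting segments, or arbitrary temporary points, and it gives no exact termination. Our proof of Theorem~\ref{thm:rate} uses Reshetnyak's majorization theorem~\cite{Re} instead.

Theorem~\ref{thm:exact} has predecessors in convex hull computation. Overmars and van Leeuwen~\cite{OvL} find the common tangent of two separated convex chains by binary search. Chan and Chen~\cite{CC} compute hulls of sorted points and solve low-dimensional linear programs in few passes, and Assadi, Karpov and Zhang~\cite{AKZ} solve such programs in few rounds of communication. For a monotone boundary and vertical cutting segments, each shooting point of a rope solves a linear program in two variables, so comparable round bounds follow from these works in that special case. In a general polygon the path winds and is obstructed on both sides, and this reduction is not available. We show that every free segment of the path is nevertheless forced by four vertices, and that all these vertices can be searched for at the same time. The counting step, in which some member of a small basis makes progress in each round, is Clarkson's~\cite{Cl}. Lemma~\ref{lem:local} is modelled on the locality axiom of violator spaces~\cite{GMRS}, which Har-Peled~\cite{HP} used for point location in a shortest path algorithm with small memory. Theorem~\ref{thm:lower} is an analogue for MMS of the lower bounds for linear programming in~\cite{AKZ,CC}, proved by the Ramsey technique of~\cite{MSM,Yao}. Our results concern the number of local iterations. They do not improve the linear running time of the global algorithms.

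Sect.~\ref{sec:pre} collects the facts we need, and Sect.~\ref{sec:alg} describes the algorithm. The theorems are stated in Sect.~\ref{sec:cor}, and the examples showing their sharpness are given in Sect.~\ref{sec:ex}. All proofs are in the Appendix.

\section{Preliminaries}
\label{sec:pre}

By a \emph{polygon} we mean a closed disc that is glued from finitely many Euclidean triangles and is flat at every interior point. It may overlap itself when laid out in the plane. A \emph{simple polygon} is one embedded in the plane. We write $l(\gamma)$ for the length of a path, $d$ for the shortest path distance, and $\dH$ for the Euclidean Hausdorff distance. Angles are measured inside the polygon. We use the following known facts.

\begin{itemize}
\item[(P1)] A polygon is a CAT(0) space~\cite[Chapters II.1, II.4, II.5]{BH}. Two points $x,y$ are joined by a unique shortest path $\SP(x,y)$, and every locally shortest path is shortest. Thus a polyline is shortest if and only if it is straight in the interior of the polygon and makes an angle of at least $\pi$ at each of its inner points on the boundary. Two shortest paths intersect in a connected set. If $z\in\SP(p,q)$ and $d(p,z)=\tau d(p,q)$, then for all $x$
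\begin{equation}\label{eq:cat}
d(x,z)^2\le(1-\tau)d(x,p)^2+\tau d(x,q)^2-\tau(1-\tau)d(p,q)^2 .
\end{equation}
\item[(P2)] (Reshetnyak~\cite{Re}.) Let $\alpha$ be a closed rectifiable curve in a CAT(0) space. There are a compact convex set $K\subset\mathbb R^2$, possibly a segment, and a $1$-Lipschitz map from $K$ to the space that takes the boundary curve of $K$ to $\alpha$, both being parametrized by arc length.
\item[(P3)] A simple polygon can be triangulated in linear time~\cite{Ch}. In a polygon triangulated without interior vertices, a shortest path can be found in linear time~\cite{HS,LP}. Running times refer to the real RAM.
\end{itemize}

Let $\PP$ be a simple polygon, and let $b$ be a vertex from which some ray escapes without meeting $\PP$ again. Enclose $\PP$ in the interior of a rectangle, remove $\inte\PP$, and slit the remainder along the ray. This gives a polygon $\D$ with two copies $\tilde b,b$ of the vertex. They divide $\partial\D$ into an outer arc $B_1$, whose inner vertices are convex, and an arc $B_2$ that runs along $\partial\PP$. The convex rope from a vertex of the convex hull of $\PP$ to $b$ is a subpath of $\SP(\tilde b,b)$, see~\cite{TLA}. We call this $\D$, with $p=\tilde b$ and $q=b$, the \emph{rope case}.

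Throughout, $\D$ is either this polygon or an arbitrary simple polygon with two distinct vertices $p,q$. The two boundary arcs from $p$ to $q$ are $B_1$ and $B_2$, and
\[
\gamma^*=\SP(p,q),\qquad L=l(\gamma^*).
\]
MMS consists of three factors~\cite{AHH,TLA}: (f1) a partition of $\D$, (f2) a stop condition at the shooting points, and (f3) an update of these points.

\section{MMS-based Algorithm for Finding Exact Convex Ropes}
\label{sec:alg}

\subsection{The factor (f1): the partition and its hourglasses}

We are given $N\ge1$ pairwise disjoint \emph{cutting segments} $\xi_i=[u_i,v_i]$, where $u_i\in B_1\setminus\{p,q\}$, $v_i\in B_2\setminus\{p,q\}$ and $]u_i,v_i[\,\subset\inte\D$. They are numbered from $p$ to $q$. Put $\xi_0=\{p\}$, $u_0=v_0=p$, and $\xi_{N+1}=\{q\}$, $u_{N+1}=v_{N+1}=q$. The part of $\D$ between $\xi_i$ and $\xi_{i+1}$ is a simple polygon $\D_i$, and it contains the shortest path between any two of its points. Let $m$ be the largest number of vertices of a subpolygon $\D_i$, and let $n$ be the sum of these numbers. A choice of \emph{shooting points} $a_i\in\xi_i$ \emph{forms} the path $\bigcup_{i=0}^N\SP(a_i,a_{i+1})$.

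Let $U_i=\SP(u_i,u_{i+1})$ and $V_i=\SP(v_i,v_{i+1})$. The region bounded by $\xi_i,U_i,\xi_{i+1},V_i$ is the \emph{hourglass} of $\D_i$. Its structure is well known~\cite{GH}. It contains every shortest path from $\xi_i$ to $\xi_{i+1}$. If $U_i\cap V_i=\emptyset$, it is a simple polygon and is called \emph{open}. Otherwise $U_i\cap V_i$ is a path, possibly a point, called the \emph{string}. The hourglass then consists of the string and two funnels, with bases $\xi_i,\xi_{i+1}$ and with apexes at the ends of the string. Every shortest path from $\xi_i$ to $\xi_{i+1}$ passes through the first funnel, the string and the second funnel in turn. A funnel is either a simple polygon, or it degenerates to its base and has its apex at an endpoint of the base.

We call the open hourglasses and the nondegenerate funnels \emph{cells}. A cell is bounded by one or two cutting segments and by two \emph{chains}, which are subpaths of $U_i$ and $V_i$. The endpoints of the chains are the \emph{corners} of the cell. The inner vertices of a chain are the points where it turns. They are reflex vertices of the cell, because the chain is a shortest path.

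The hourglasses of $\D_0$ and $\D_N$ have strings. The union of the funnels and open hourglasses between two consecutive strings is a \emph{block} $X$, and the two apexes $p',q'$ are its \emph{terminals}. The path $\gamma^*$ consists of the strings and, in each block, the shortest path $\gamma_X$ from $p'$ to $q'$. Each of $\xi_1,\dots,\xi_N$ belongs to exactly one block. A block without cells is a single cutting segment, and we take $p'$ as its shooting point once and for all. Every other block is a polygon whose terminals are distinct corners. Only these blocks are considered below.

\subsection{Constructing the coarse polygons}

For each cell $H$, choose coordinates in which no edge of $H$ is vertical. Draw a vertical line through every corner, and through every vertex where the abscissa has a local extremum along $\partial H$. Mark both endpoints of every edge of $H$ that meets one of these lines. For a block $X$, let $S_0$ be the set of vertices marked in its cells. It contains all corners.

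A \emph{sample} is a set $S\supset S_0$ of vertices of $X$. It divides the chains into closed subchains, called \emph{gaps}. The segment joining the ends of a gap is its \emph{lid}, and the convex hull of the gap is its \emph{cap}. A gap with one edge coincides with its lid and its cap.

Let $H_S$ be the union of a cell $H$ and its caps. By Lemma~\ref{lem:simple} in the Appendix, $H_S$ is the simple polygon obtained by replacing each gap by its lid. Glue the polygons $H_S$ along the cutting segments, in the same way as the cells are glued in $X$. This gives the \emph{coarse polygon} $X_S\supset X$, whose vertex set is $S$. Overlaps in the plane between different $H_S$ are ignored. For $S\subset S'$ we have $X\subset X_{S'}\subset X_S$.

Let $\gamma_S$ be the shortest path from $p'$ to $q'$ in $X_S$. It meets every cutting segment $\xi_i$ of the block, and we take any point of $\gamma_S\cap\xi_i$ as the shooting point $a_i$. Although $\gamma_S$ may leave $\D$, the path formed by these shooting points lies in $\D$.

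\subsection{The factor (f2): the collinear condition}

The \emph{collinear condition} holds at $a_i$ if $\SP(a_{i-1},a_i)\cup\SP(a_i,a_{i+1})$ is locally shortest at $a_i$. This is the condition of~\cite{TLA}, with $a_i=u_i$ also allowed. By (P1), it holds at $a_1,\dots,a_N$ if and only if these points form $\gamma^*$. Since $\gamma^*$ meets the cutting segments in order, this happens if and only if all $a_i$ lie on $\gamma^*$.

\subsection{The factor (f3): two updates}

The first update is that of~\cite{TLA}.
\begin{itemize}
\item[(T)] Choose a \emph{temporary point} $t_i\in\SP(a_i,a_{i+1})$ for $0\le i\le N$. For $1\le i\le N$, replace $a_i$ by a point $a_i^{next}\in\SP(t_{i-1},t_i)\cap\xi_i$.
\end{itemize}
The new update refines the sample. It has an integer parameter $s\ge1$.
\begin{itemize}
\item[(R)] For each chain $C$ met by $\gamma_S$, let $c$ and $c'$ be the first and the last point of $\gamma_S$ on $C$. Call a gap of $C$ \emph{active} if it contains $c$ or $c'$. For each active gap, with $g$ edges say, add at most $s$ of its vertices to $S$ so as to divide it into gaps with at most $\lceil g/(s+1)\rceil$ edges.
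\end{itemize}
A subpolygon has at most four chains, and a chain has at most four active gaps. So (R) takes at most $16s$ new vertices from each subpolygon.

\subsection{The Proposed Algorithm}

\begin{algorithmic}[1]
\Require The subpolygons $\D_0,\dots,\D_N$ and an integer $s\ge1$.
\Ensure The shortest path $\gamma^*$.
\State Compute the hourglasses one at a time, keeping only the terminals and the marked vertices. Set $S\gets S_0$ in every block.
\State In every block, compute $\gamma_S$ and choose $a_i\in\gamma_S\cap\xi_i$.
\State If the collinear condition holds at $a_1,\dots,a_N$, \Return the path formed by these points.
\State Otherwise apply (R) in every block and go to step 2.
\end{algorithmic}

\section{The Correctness and the Number of Iterations}
\label{sec:cor}

We begin with the update (T). Let $\gamma^j$ be the path after $j$ updates, and put $l_j=l(\gamma^j)$. Assume that for some $h>0$, in every iteration,
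\begin{equation}\label{eq:h}
d(t_{i-1},a_i)\ge h\quad\text{and}\quad d(a_i,t_i)\ge h\qquad(1\le i\le N).
\end{equation}

\begin{remark}
If all temporary points are midpoints, then \eqref{eq:h} holds with $h=\frac12\min_i d(\xi_i,\xi_{i+1})$. We may also allow vertices of $\D$ that lie on no cutting segment, after lowering $h$ if necessary to the least distance from such a vertex to one of $\xi_1,\dots,\xi_N$. This covers the algorithm of~\cite{TLA}. It starts from $a_i=v_i$, and takes the midpoint of $\SP(a_i,a_{i+1})$ if this path is a segment and an inner vertex otherwise. Such a vertex never lies on a cutting segment. Indeed, it would be some $v_i\ne a_i$ and would become $a_i^{next}$, whereas the shooting points of that algorithm only move towards $B_1$ \cite[Proposition~4]{TLA}.
\end{remark}

\begin{theorem}\label{thm:rate}
\begin{itemize}
\item[(a)] For every $\D$, every partition and all initial shooting points, the update {\rm(T)} under \eqref{eq:h} satisfies
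\[
l_{j+1}^2-L^2\le\Bigl(1-\frac{2h}{Nl_j}\Bigr)(l_j^2-L^2),\qquad
\dH(\gamma^j,\gamma^*)\le\frac{l_0}{2}\exp\Bigl(-\frac{jh}{Nl_0}\Bigr).
\]
Both $\dH(\gamma^j,\gamma^*)$ and $l_j-L$ are at most $\epsilon$ when $j\ge(Nl_0/h)\ln(l_0/\epsilon)$.
\item[(b)] For all $N\ge2$ and $0<h\le1/(2N)$ there is a convex rope problem for a pentagon on which the algorithm of~\cite{TLA} satisfies \eqref{eq:h}, $l_0<5$, and
\[
\dH(\gamma^j,\gamma^*)\ge\tfrac16\,(1-4h/N)^j\qquad\text{for all }j.
\]
So it never stops, and it needs at least $\frac{N}{8h}\ln\frac1{6\epsilon}$ iterations to reach Hausdorff distance $\epsilon$.
\end{itemize}
\end{theorem}

The update (R) removes the dependence on $\epsilon$, $h$ and $N$.

\begin{theorem}\label{thm:exact}
Let $\lambda=\lceil\log_{s+1}m\rceil$. For every $\D$ and every partition, the proposed algorithm returns exactly $\gamma^*$ after at most $4\lambda$ updates. In the rope case it does so after at most $2\lambda$ updates. Each iteration takes $O(n)$ time and processes one subpolygon at a time. Apart from this subpolygon, $O(s\lambda N)$ points are stored.
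\end{theorem}

No general position is assumed. For instance, with $s=\lceil\sqrt m\,\rceil$ every convex rope is found exactly after at most four updates.

To state the optimality of this bound we must say which methods compete.

\begin{definition}
A \emph{local method of width $s$} keeps a record, which initially contains $p$, $q$ and the cutting segments. In one round it visits $\D_{i-1}\cup\D_i$ for $i=1,\dots,N$. At each visit it appends to the record a list of at most $s$ vertices of $\D_{i-1}\cup\D_i$, and a label from a finite set that depends only on $N,m,s$. The list and the label are arbitrary functions of $\D_{i-1}$, $\D_i$ and the current record. The final shooting points are arbitrary functions of the record.
\end{definition}

The algorithm of~\cite{TLA} has width $2$. Indeed, $a_i^{next}$ is determined by one edge of $\SP(t_{i-1},t_i)$, and each end of this edge is a vertex or the midpoint of two earlier shooting points. The proposed algorithm has width $O(s)$, and it determines its shooting points in at most $4\lambda+1$ rounds.

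\begin{theorem}\label{thm:lower}
Let $N\ge2$ and $m\ge9$. Suppose that a local method of width $s$ finds shooting points on $\gamma^*$ in $k$ rounds for every convex rope problem with $N$ cutting segments and subpolygons of at most $m$ vertices. Then $k\ge\frac12\log_{2s+1}(m-7)$.
\end{theorem}

Hence the optimal number of rounds for width $O(s)$ is $\Theta(\lceil\log_{s+1}m\rceil)$, for convex ropes and for general polygons alike.

\section{Worst-Case Examples}
\label{sec:ex}

We report no new computations. In the experiment of \cite[Table~1]{TLA}, with $3000$ vertices and $200$ cutting segments, each further decimal digit of tolerance beyond $10^{-2}$ costs roughly the same time. This is consistent with the linear rate in Theorem~\ref{thm:rate}. For any rope problem of that size, Theorem~\ref{thm:exact} with $s=1$ guarantees the exact answer within $24$ updates. The two lower bounds come from the following families.

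\begin{example}\label{ex:pent}
Let $\PP$ be the pentagon with vertices
\[
b=(0,-1),\quad(1,0),\quad(\tfrac12,-\tfrac14),\quad(-\tfrac12,-\tfrac14),\quad(-1,0),
\]
and let the slit go down from $b$. The segment $\xi_i$ goes vertically up from $v_i=((N+1-2i)h,-\frac14)$. The path $\gamma^*$ is the boundary of the triangle with vertices $b$ and $(\pm1,0)$.
\end{example}

\begin{example}\label{ex:ramsey}
Let $\alpha_1<\dots<\alpha_M$ and $\beta_1>\dots>\beta_M$ be integers in $\{1,\dots,K\}$. Put
\[
f(x)=\min_{1\le r\le M}(rx+3^{\alpha_r}),\qquad g(x)=\min_{1\le r\le M}(rx+3^{\beta_r}).
\]
The lines with slopes $r$ and $r+1$ meet at $x=3^{\alpha_r}-3^{\alpha_{r+1}}\in\,]-3^K,-6]$ for $f$, and at $x=3^{\beta_r}-3^{\beta_{r+1}}\in[6,3^K[$ for $g$. Both sequences decrease strictly in $r$. So all $M$ lines appear in the graph of $f$ on $[-3^K,-2]$, and likewise for $g$ on $[2,3^K]$. Each vertex of these graphs depends on at most two of the integers $\alpha_r,\beta_r$. Also $f(-2)>0$ and $g(2)>0$.

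Let $\PP$ be bounded by these two graphs, by the polyline through $(-2,f(-2))$, $(-2,0)$, $(2,0)$, $(2,g(2))$, and by the segments from the outer ends of the graphs to $b=(0,-Z)$. We choose $Z$ and the enclosing rectangle large, depending only on $K$ and $M$, so that $\PP$ is simple. The slit goes down from $b$. The $N\ge2$ cutting segments go vertically up from fixed points of $[-1,1]\times\{0\}$. Then $\D_0$ depends only on $\beta$, $\D_N$ depends only on $\alpha$, and both have $M+8$ vertices. The other subpolygons are fixed rectangles. The path $\gamma^*$ is the boundary of the convex hull of $\PP$.
\end{example}

\section{Conclusion}

The update of~\cite{TLA} converges linearly in every simple polygon, at a worst-case rate of order $h/(Nl_0)$. Refining a coarse polygon where its shortest path first and last meets each chain gives the exact path in an optimal number of local iterations. The price is that $O(\log m)$ points per subpolygon are stored when $s=1$, instead of $O(1)$. We do not know whether this can be avoided. The proof of Theorem~\ref{thm:lower} uses very large coordinates, so it does not exclude a smaller number of rounds for integer inputs of moderate size.

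\appendix
\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Shortest paths in the coarse polygons}

We fix a block $X$ with terminals $p',q'$.

\begin{lemma}\label{lem:simple}
Each cell $H$ has $O(1)$ marked vertices. For every sample $S$, a cap of $H$ meets $H$ exactly in its gap, and two caps of $H$ meet at most in a common end of their gaps. Hence $H_S$ is a simple polygon. The cap of a gap with at least two edges is disjoint from the cutting segments that bound $H$.
\end{lemma}

\begin{proof}
The exterior angles of $H$ sum to $2\pi$. Each of the at most four corners contributes less than $\pi$, and all other vertices are reflex. So the chains turn through less than $2\pi$ in total, each in one direction, and each chain has at most two inner vertices where the abscissa is locally extreme. Thus $O(1)$ vertical lines are drawn, and $\partial H$ consists of $O(1)$ strictly monotone arcs. A vertical line meets at most two edges of such an arc. This proves the first claim.

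A gap with at least two edges meets none of the lines, since otherwise one of its edges would have both endpoints in $S$. So it lies in an open slab between two consecutive lines, and it contains no corner. Over this slab, $\partial H$ is the union of graphs $f_1<f_2<\dots<f_{2r}$, and $H$ lies between $f_{2j-1}$ and $f_{2j}$ for $1\le j\le r$. All vertices in the slab are reflex, so $f_{2j-1}$ is concave and $f_{2j}$ is convex. Let $\bar f_j$ be the affine function with the same limits as $f_j$ at both sides of the slab. Then
\[
f_{2j}\le\bar f_{2j}\le\bar f_{2j+1}\le f_{2j+1}\qquad(1\le j<r).
\]
If the graph of $f_{2j}$ contains a gap with at least two edges, then $f_{2j}$ is not affine. The cap then lies on or above $f_{2j}$ and strictly below $\bar f_{2j}$. Symmetrically, such a cap of $f_{2j-1}$ lies on or below $f_{2j-1}$ and strictly above $\bar f_{2j-1}$. Caps of the same graph lie over intervals with disjoint interiors, and above an end of its interval a cap contains only the end of its gap. The remaining claims follow.
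\end{proof}

For points $x,y$ of a chain $C$, let $C_S[x,y]$ be the polyline that goes from $x$ to $y$ through the points of $S$ lying between them on $C$. It lies in the caps of $C$, so it avoids $\inte X$.

\begin{lemma}\label{lem:inscribed}
The polyline $C_S[x,y]$ is the shortest path from $x$ to $y$ in $X_S$. In particular, if $c$ and $c'$ are the first and last points of $\gamma_S$ on $C$, then the part of $\gamma_S$ between them is $C_S[c,c']$. The rest of $\gamma_S$ avoids the caps of $C$.
\end{lemma}

\begin{proof}
At an inner vertex $w$ of the polyline, its two edges lie in the caps of the two gaps that meet at $w$. The angle between them therefore contains the angle of $X$ at $w$, which exceeds $\pi$. So the polyline is shortest by (P1), and the second claim follows from uniqueness. The terminals lie in $X$, and a path that starts in $X$ can reach a cap of $C$ only through $C$. This gives the last claim.
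\end{proof}

\begin{lemma}\label{lem:local}
Let $S\subset S'$ be samples such that no point of $S'\setminus S$ lies in an active gap of $S$. Then $\gamma_{S'}\cap\inte X=\gamma_S\cap\inte X$.
\end{lemma}

\begin{proof}
For each chain $C$ met by $\gamma_S$, replace the subpath $C_S[c,c']$ of $\gamma_S$ by $C_{S'}[c,c']$. The replaced subpaths do not overlap, because caps of different chains have only corners in common in $X_S$. Call the new path $\eta$. By Lemma~\ref{lem:inscribed}, the parts that were not replaced lie in $X$. Hence $\eta\subset X_{S'}$.

The gaps containing $c$ and $c'$ are active, so they receive no new vertex. If $c\ne c'$, it follows that $C_S[c,c']$ and $C_{S'}[c,c']$ have the same first edge and the same last edge. Therefore every inner point of $\eta$ has a neighbourhood in $\eta$ that is a subpath of $\gamma_S$ or of some $C_{S'}[c,c']$. In the first case this subpath is shortest in $X_S$, and so also in $X_{S'}\subset X_S$. In the second case it is shortest in $X_{S'}$ by Lemma~\ref{lem:inscribed}. Thus $\eta=\gamma_{S'}$ by (P1). Both the removed and the inserted subpaths avoid $\inte X$.
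\end{proof}

A \emph{bridge} is a connected component $e$ of $\gamma_X\cap\inte X$. It is an open segment. Let $\Gamma_1,\Gamma_2$ be the two closed arcs of $\partial X$ from $p'$ to $q'$. For $\nu=1,2$, let $\sigma_\nu$ be the closure of the component of $\gamma_X\setminus\Gamma_\nu$ that contains $e$. Let $W(e)$ be the set of endpoints of $\sigma_1$ and $\sigma_2$. In words, $W(e)$ consists of the nearest contacts of $\gamma_X$ with each side of $X$, before and after $e$.

The set $W(e)$ has at most four points, and it contains both endpoints of $e$. Its points are vertices of $X$. Indeed, the terminals are vertices, and a shortest path that passes through an inner point of a boundary edge runs along that edge on both sides of the point.

\begin{lemma}\label{lem:basis}
If $W(e)\subset S$, then $e\subset\gamma_S$.
\end{lemma}

\begin{proof}
Fix $\nu\in\{1,2\}$. The path $\sigma_\nu$ and the arc of $\Gamma_\nu$ between its endpoints form a simple closed polyline. It bounds a polygon in $X$. The angles of this polygon at inner points of $\sigma_\nu$ are at least $\pi$, since otherwise $\sigma_\nu$ could be shortened in $X$.

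The endpoints of $\sigma_\nu$ are in $S$, so this arc of $\Gamma_\nu$ is a union of gaps and possibly cutting segments. Attach the caps of these gaps. We obtain a polygon $\Omega_\nu\subset X_S$, bounded by $\sigma_\nu$ and an arc $A_\nu$ of $\partial X_S$. The angles at inner points of $\sigma_\nu$ are unchanged. By (P1), $\sigma_\nu$ is a shortest path in $\Omega_\nu$.

The set $\Omega_\nu\setminus\sigma_\nu$ is open in $X_S$, and its relative boundary lies in $\sigma_\nu$. It contains no terminal, because its points on $\partial X_S$ are inner points of $A_\nu$. Suppose that $\gamma_S$ meets this set. Then some subpath of $\gamma_S$ lies in $\Omega_\nu$, joins two points of $\sigma_\nu$, and is not contained in $\sigma_\nu$. It is shortest in $X_S$, hence in $\Omega_\nu$. This contradicts the uniqueness of shortest paths in $\Omega_\nu$. So $\gamma_S$ avoids both $\Omega_1\setminus\sigma_1$ and $\Omega_2\setminus\sigma_2$.

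Let $x\in e$. For $\nu=1,2$, join $x$ to an inner point of $A_\nu$ by an arc in $\Omega_\nu$ that meets $\sigma_\nu$ only at $x$. Together these two arcs connect the two components of $\partial X_S\setminus\{p',q'\}$, so they meet $\gamma_S$. The only possible common point is $x$.
\end{proof}

\begin{lemma}\label{lem:progress}
If an endpoint of a bridge $e$ is not in $S$, then some point of $W(e)\setminus S$ lies in an active gap.
\end{lemma}

\begin{proof}
Suppose not, and put $S'=S\cup W(e)$. Lemma~\ref{lem:basis} gives $e\subset\gamma_{S'}$, and then Lemma~\ref{lem:local} gives $e\subset\gamma_S$. Let $z\notin S$ be an endpoint of $e$. It is an inner vertex of a chain $C$, and it lies on $\gamma_S$. Hence it lies on the subpath $C_S[c,c']$ of $\gamma_S$. This subpath avoids $\inte X$, while the adjacent segment $e$ of $\gamma_S$ lies in $\inte X$. So $z$ is $c$ or $c'$, and the gap containing $z$ is active. As $z\in W(e)\setminus S$, this is a contradiction.
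\end{proof}

\begin{lemma}\label{lem:final}
If $S$ contains the endpoints of all bridges, then $\gamma_S\cap\xi_i=\gamma_X\cap\xi_i$ for every cutting segment $\xi_i$ of $X$.
\end{lemma}

\begin{proof}
Each component of $\gamma_X\cap\partial X$ is a point or a boundary arc. Its ends are terminals or endpoints of bridges, so they are in $S$. Every such arc is therefore a union of gaps and possibly cutting segments. Replace each gap contained in $\gamma_X$ by its lid. This gives a polyline in $X_S$. Its angle at an inner vertex is the angle of $\gamma_X$ there, increased by the angles of at most two caps, so it is at least $\pi$. By (P1), the polyline is $\gamma_S$. Only gaps with at least two edges were changed, and their caps avoid the cutting segments by Lemma~\ref{lem:simple}.
\end{proof}

\subsection{The proofs of the theorems in Sect.~\ref{sec:cor}}

\begin{proof}[\textbf{The proof of Theorem~\ref{thm:rate}}]
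(a) Write $\gamma=\gamma^j$, $l=l_j$ and $l'=l_{j+1}$. Since $a_i^{next}\in\SP(t_{i-1},t_i)$, the triangle inequality gives
\begin{equation}\label{eq:insc}
l'\le d(p,t_0)+\sum_{i=1}^Nd(t_{i-1},t_i)+d(t_N,q).
\end{equation}
Apply (P2) to the closed curve made of $\gamma$ and $\gamma^*$. If an arc of the planar boundary curve is mapped to a shortest path, then its chord is at least as long as the arc, so the arc is straight. Hence $\gamma$ corresponds to a planar polyline $\bar\gamma:[0,l]\to\mathbb R^2$ of unit speed, whose endpoints are at distance $L$. Its velocity $\omega$ is a constant unit vector $\omega_i$ on the interval corresponding to $\SP(a_i,a_{i+1})$. Put $\Theta=\sum_{i=1}^N\|\omega_i-\omega_{i-1}\|$.

The temporary points divide $[0,l]$ into intervals. On each of them let $\hat\omega$ be the mean of $\omega$ over that interval. The integral of $\|\hat\omega\|$ over such an interval is the length of the corresponding chord of $\bar\gamma$. As the map in (P2) is $1$-Lipschitz, \eqref{eq:insc} yields $l'\le\int_0^l\|\hat\omega\|$. By the Cauchy--Schwarz inequality,
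\[
l'^2\le l\int_0^l\|\hat\omega\|^2=l^2-l\int_0^l\|\omega-\hat\omega\|^2 .
\]
Put $\rho_i=d(t_{i-1},a_i)$ and $\rho_i'=d(a_i,t_i)$. Both are at least $h$, so
\[
\int_0^l\|\omega-\hat\omega\|^2=\sum_{i=1}^N\frac{\rho_i\rho_i'}{\rho_i+\rho_i'}\,\|\omega_i-\omega_{i-1}\|^2\ge\frac{h\,\Theta^2}{2N}.
\]
The mean $\bar\omega$ of $\omega$ over $[0,l]$ has norm $L/l$. All $\omega_i$ are within $\Theta/2$ of the point $o$ halfway along the polyline $\omega_0\omega_1\cdots\omega_N$. The mean minimizes the quadratic deviation, so
\[
l^2-L^2=l\int_0^l\|\omega-\bar\omega\|^2\le l\int_0^l\|\omega-o\|^2\le\frac{l^2\Theta^2}{4}.
\]
The last three displays give $l^2-l'^2\ge\frac{2h}{Nl}(l^2-L^2)$, which is the first inequality of the theorem. In particular $l_j\le l_0$, and
\[
l_j-L\le\sqrt{l_j^2-L^2}\le l_0\exp\bigl(-jh/(Nl_0)\bigr).
\]
For $\tau\in[0,1]$, let $x$ be the point of $\gamma$ at arc length $\tau l$, and let $z$ be the point of $\gamma^*$ at arc length $\tau L$. Then $d(x,p)\le\tau l$ and $d(x,q)\le(1-\tau)l$. So \eqref{eq:cat} gives $d(x,z)^2\le\tau(1-\tau)(l^2-L^2)$. Hence $\dH(\gamma,\gamma^*)\le\frac12\sqrt{l^2-L^2}$, and (a) follows.

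(b) Take Example~\ref{ex:pent}. The initial length is $l_0=2\sqrt2+\sqrt5/2+1<5$. Let $y_i$ be the depth of $a_i$ below the $x$-axis, so that initially $y_i=\frac14$. As long as all $y_i$ lie in $[0,\frac14]$, the algorithm of~\cite{TLA} takes $t_0=(1,0)$, $t_N=(-1,0)$, and the midpoint of $[a_i,a_{i+1}]$ for $1\le i<N$. So \eqref{eq:h} holds. With $\delta=1-(N-1)h\ge\frac12$, the update reads
\[
y_1^{next}=\frac{\delta}{\delta+h}\cdot\frac{y_1+y_2}{2},\qquad
y_i^{next}=\frac{y_{i-1}+2y_i+y_{i+1}}4\quad(1<i<N),
\]
and symmetrically for $y_N$. This linear map has nonnegative coefficients and preserves $[0,\frac14]^N$.

Choose $\theta\in\,]0,\pi/(N-1)[$ with $\tan\frac{(N-1)\theta}2\tan\frac\theta2=h/\delta$, and put $\phi_i=\cos\bigl((i-\frac{N+1}2)\theta\bigr)>0$. Then
\[
\frac{\phi_1+\phi_2}2=\Bigl(1+\frac h\delta\Bigr)\phi_1\cos^2\frac\theta2,\qquad
\frac{\phi_{i-1}+2\phi_i+\phi_{i+1}}4=\phi_i\cos^2\frac\theta2 .
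\]
So $\phi$ is an eigenvector with eigenvalue $\cos^2\frac\theta2$. From $\tan x\ge x$ we get $(N-1)\theta^2/4\le2h$, and therefore
\[
\cos^2\frac\theta2\ge1-\frac{\theta^2}4\ge1-\frac{4h}N.
\]
The initial vector dominates $\phi/(4\max_i\phi_i)$. After $j$ updates, some depth is thus at least $\frac14(1-4h/N)^j$. A point $(x,-y)$ with $|x|\le\frac12$ and $0\le y\le\frac14$ is at Euclidean distance at least $y/\sqrt2$ from $\gamma^*$. Since $4\sqrt2<6$, the bound on $\dH$ follows. Finally $4h/N\le\frac12$ implies $1-4h/N\ge e^{-8h/N}$, which gives the number of iterations.
\end{proof}

\begin{proof}[\textbf{The proof of Theorem~\ref{thm:exact}}]
\textbf{i.} \emph{The general case.} A chain has at most $m\le(s+1)^\lambda$ edges. An active gap with at most $(s+1)^r$ edges, $r\ge1$, is divided by (R) into gaps with at most $(s+1)^{r-1}$ edges. A gap containing a vertex outside $S$ has at least two edges. So for any vertex $w$ there are at most $\lambda$ updates at whose start $w$ lies outside $S$ and in an active gap.

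Fix a bridge $e$ of any block. By Lemma~\ref{lem:progress}, as long as an endpoint of $e$ is outside $S$, every update is of this kind for some $w\in W(e)\setminus S_0$. Hence both endpoints of $e$ are in $S$ after at most
\begin{equation}\label{eq:count}
|W(e)\setminus S_0|\,\lambda\le4\lambda
\end{equation}
updates, and they stay in $S$. This holds for all bridges of all blocks simultaneously. By Lemma~\ref{lem:final}, all shooting points then lie on $\gamma^*$, and the algorithm stops. If it stops earlier, the collinear condition holds, so the output is again $\gamma^*$.

\textbf{ii.} \emph{The rope case.} An inner vertex $w$ of $U_i$ is a reflex vertex of $\D$, so it lies on $B_2$. Every path in $\D_i$ from $B_1$ to $B_2$ meets $V_i$. In particular, both parts of $U_i$, from $u_i$ to $w$ and from $w$ to $u_{i+1}$, meet $V_i$. Since $U_i\cap V_i$ is connected, $w$ lies on the string. So every chain contained in $U_i$ is a single segment.

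One of the arcs $\Gamma_1,\Gamma_2$ of a block consists of such chains and possibly cutting segments. All its vertices are corners and thus lie in $S_0$. Therefore $|W(e)\setminus S_0|\le2$ in \eqref{eq:count}.

\textbf{iii.} \emph{The cost.} By Lemma~\ref{lem:simple} and the definition of (R), the samples have $O(s\lambda N)$ points in total. They also have $O(n)$ points. Each $H_S$ is a simple polygon, and triangulations of the $H_S$ combine to a triangulation of $X_S$ without interior vertices. By (P3), step 2 takes time and space linear in the size of the samples.

By (P3) again, the hourglass of $\D_i$ and the path $\SP(a_i,a_{i+1})$ can be recomputed whenever they are needed, in time linear in the size of $\D_i$. The collinear condition uses only the first and last edges of these paths. So steps 1 and 3 take $O(n)$ time.

For step 4, note that $\gamma_S\cap H_S$ is a subpath of $\gamma_S$, because $H_S$ is cut off from the rest of $X_S$ by segments. The lids of a chain form a shortest path by Lemma~\ref{lem:inscribed}, so $\gamma_S$ meets their union in a connected set. Hence $\gamma_S\cap H_S$ consists of lids and at most three other segments. A lid is either an edge of a chain or meets the chains of $H$ only at its ends. The three other segments can be tested against all edges of $H$. Thus $c$ and $c'$ are found in time linear in the size of $H$, and step 4 takes $O(n)$ time.
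\end{proof}

\begin{proof}[\textbf{The proof of Theorem~\ref{thm:lower}}]
Put $M=m-8$, and suppose that $(2s+1)^{2k}<M+1$. Run the method on Example~\ref{ex:ramsey} with $K$ large. Since $N\ge2$, no visit sees both $\alpha$ and $\beta$. Exactly $2k$ visits see one of them. What the other visits append is determined by the record.

We maintain an interval $I\subset\{1,\dots,M\}$, a set $T\subset\{1,\dots,K\}$, and fixed values $\alpha_r,\beta_r$ for $r\notin I$, with the following property. Every choice of an increasing sequence $(\alpha_r)_{r\in I}$ and a decreasing sequence $(\beta_r)_{r\in I}$ in $T$ gives an instance of Example~\ref{ex:ramsey}, and all these instances have produced the same record so far. At the start, $I=\{1,\dots,M\}$ and $T=\{1,\dots,K\}$.

Consider a visit that sees $\alpha$; the case of $\beta$ is symmetric. An $|I|$-element subset of $T$ determines $\alpha$. Colour the subset by the label that the method appends, together with the positions of the listed vertices along the boundary. The number of colours is bounded independently of $K$. By Ramsey's theorem there is a set $T'\subset T$ all of whose $|I|$-element subsets have the same colour, and $|T'|$ is as large as we wish if $|T|$ is large enough.

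The vertices in the listed positions depend on at most $2s$ of the entries $\alpha_r$. Removing their indices from $I$ leaves at most $2s+1$ intervals. A largest one, $I'$, satisfies
\[
|I'|+1\ge\frac{|I|+1}{2s+1}.
\]
For the indices of $I$ before $I'$, fix the $\alpha_r$ to be the smallest elements of $T'$ and the $\beta_r$ to be the largest, in the required order. For the indices of $I$ after $I'$, fix the $\alpha_r$ to be the largest elements and the $\beta_r$ to be the smallest. Replace $I$ by $I'$, and replace $T$ by $T'$ without its $M$ smallest and $M$ largest elements. The remaining instances all have the same colour, and their listed vertices have the same coordinates. So the property is preserved.

After $k$ rounds, $|I|+1\ge(M+1)/(2s+1)^{2k}>1$, so there is an index $r\in I$. If $K$ was large enough, then also $|T|\ge2M+2$. Thus at least two elements $\tau\in T$ have $M$ elements of $T$ on either side. For each of them, some remaining instance has $\alpha_r=\beta_r=\tau$. In that instance the line $y=rx+3^\tau$ supports $\PP$ from above and touches both graphs. So $\gamma^*$ meets each cutting segment exactly where this line does. The two instances have the same record but require different shooting points, a contradiction.
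\end{proof}

\end{document}
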